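# Memory versus termination time for supervisory observers of Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervisory observer of Chong, Postoyan, Khong and Nešić samples $n$ unknown parameters to a resolution $d$ by running the DIRECT algorithm for about $d^{-n}$ iterations. We determine how far an estimator with $B$ bits of memory can reduce this termination time while keeping the same guarantee. We assume $n\ge2$, a Lipschitz model, exponentially convergent observers whose solutions are Lipschitz in the parameter, and persistency of excitation along the applied input. Estimators know the model and may be randomised, and their arithmetic is not counted. Up to powers of $\log(1/d)$, and for $B$ at least such a power, the optimal worst-case time is $1+d^{-n}B^{-1-n/2}$. The lower bound holds for estimators of any architecture, on a smooth noise-free plant with three states and at most $n$ inputs. The upper bound is attained by a bank of observers that records data and replays it. Thus the termination time of DIRECT is essentially optimal for polylogarithmic memory, while about $d^{-2n/(n+2)}$ bits are necessary and sufficient for polylogarithmic time.

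## I. Introduction

Supervisory observers reduce joint parameter and state estimation to observer design for known parameters. State observers run in parallel at sampled parameter values, and a supervisor compares their output errors. Chong, Nešić, Postoyan and Kuhlmann [1] proved convergence for nonlinear systems under a persistency of excitation (PE) condition. Meijer et al. [9] treated noisy discrete-time systems. For the related problem of supervisory control among finitely many linear models, finite-time upper bounds are given in [16].

In [2], Chong, Postoyan, Khong and Nešić generate the samples with the DIRECT algorithm [6]. Their policy stops at a time computed in advance, after which one observer remains. For $n$ parameters and resolution $d$, this time is of order $d^{-n}$, and observers are added at every iteration. They point out that their problem is a grey-box one, since the model is known. Lower bounds for black-box optimisation [10] therefore do not show that such a search is necessary. Indeed, under PE a single window of data determines the parameter, so an estimator with unlimited memory could stop after one window.

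This paper quantifies the role of memory. We work with $n\ge 2$, Lipschitz models, observers whose solutions are Lipschitz in the parameter, and PE along the applied input. We allow randomisation and do not count arithmetic. Ignoring logarithmic factors, there are two results.

- There is a smooth plant with three states and $n$ inputs, depending on $d$ and $B$, on which every estimator with $B$ bits needs time $d^{-n}B^{-1-n/2}$ to meet the guarantee of [2]. One input suffices when $B$ is below about $d^{-2/3}$.
- A new sampling policy meets that guarantee in time $1+d^{-n}B^{-1-n/2}$.

For comparison, sweeping a grid in batches of $B$ observers, in the manner of pre-routed switching [8], takes time $d^{-n}/B$. The new policy gains a further factor $B^{n/2}$ until the time is of order one, and no estimator gains more in the worst case.

Trade-offs between memory and sample size are known in learning theory [3], [11], [12], [14]. The closest is that of Dagan and Shamir [3], who bound the product of the two from below for nearly uncorrelated hypotheses with likelihood ratios close to one. The last step of our lower bound is an argument of this kind. We prove it directly, because our likelihood ratios are $0$ or $2$. We also use Siegel's construction of highly independent hash functions [13]. The upper bound draws on multilevel Monte Carlo integration [4] and randomised integration of differential equations [15], and a related exponent $1/2+1/n$ occurs in neural network approximation [7]. What is new is the realisation of a hard identification problem by a persistently excited plant with uniformly bounded Lipschitz constants, and a matching estimator for nonlinear dynamics. We know of no earlier trade-off of this kind under PE.

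Sections II and III give the notation and the problem. The policy is described in Section IV. Section V states both results and proves the upper bound, and Section VI constructs the plant behind the lower bound. Open questions are listed in Section VII.

## II. Preliminaries

We write $|\cdot|$ for the $\infty$-norm of a real vector and for the modulus of a complex number. The $1$-norm and the Euclidean norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. For a signal $y$ on an interval $O$, let $\|y\|_O^2=\int_O|y|^2$. Class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. For $0<d\le1/2$, let $\Lambda_d=\log_2(1/d)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the dimensions and on the constant $L$ introduced below.

Random variables are *$k$-wise independent* if any $k$ or fewer of them are independent. We use Hoeffding's inequality [5]: if $X_1,\dots,X_\ell$ are independent, centred and bounded by $a$, then

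$$\mathbb P\Big(\max_{k\le \ell}|X_1+\dots+X_k|\ge t\Big)\le 2e^{-t^2/(2\ell a^2)}.\tag{1}$$

## III. Problem formulation

The plant is

$$\dot x=f(x,p^\star,u),\qquad y=h(x,p^\star),\tag{2}$$

with $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$ and an unknown constant $p^\star\in\Theta=[0,1]^n$, where $n\ge2$. The measured input $u$ is piecewise continuous with values in $U=[-1,1]^{n_u}$. For each $p\in\Theta$ we are given an observer

$$\dot{\hat x}=\hat f(\hat x,p,u,y),\qquad \hat y=h(\hat x,p).\tag{3}$$

The following assumptions, with a known $L\ge1$, concern the model and the trajectory being observed.

**Assumption 1.** The signals $x$, $\dot x$ and $y$ are bounded by $L$. The maps $\hat f$ and $h$ are $L$-Lipschitz on $\mathbb R^{n_x}\times\Theta\times U\times\mathbb R^{n_y}$ and $\mathbb R^{n_x}\times\Theta$ respectively, and $|\hat f(0,0,0,0)|\le L$. □

**Assumption 2.** For every $s\ge0$, the solutions $\hat x_p$ of (3) with $\hat x_p(s)=0$ satisfy, for all $t\ge s$ and $p,p'\in\Theta$,

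$$|\hat x_{p^\star}(t)-x(t)|\le Le^{-(t-s)/L},\qquad |\hat x_p(t)-\hat x_{p'}(t)|\le L|p-p'|.\qquad\square$$

**Assumption 3.** There is $\alpha\in\mathcal K_\infty$ such that, for all $t\ge0$ and $p\in\Theta$, every solution of (3) with $|\hat x(t)|\le2L$ satisfies

$$\int_t^{t+1}|\hat y(s)-y(s)|^2\,ds\ge\alpha(|p-p^\star|).\qquad\square$$

**Remark 1.** These are quantitative counterparts of the three assumptions in [2], with two differences. The global Lipschitz bounds and the comparison of arbitrary pairs $p,p'$ are additional requirements. Also, PE is required only along the applied input, as in [1]. Assumption 3 of [2] is worded for all bounded inputs, including constant ones, and our lower bound does not cover that reading. □

**Definition 1.** An *estimator with memory $B$ and termination time $T$* has a state $\zeta(t)\in\{0,1\}^B$ with a fixed initial value. For $0\le s<t\le T$, the state $\zeta(t)$ is a function of $s$, $t$, $\zeta(s)$, the restriction of $(u,y)$ to $[s,t)$, and an independent source of randomness. The estimate $\hat p\in\Theta$ is a function of $\zeta(T)$ and the randomness. These functions are measurable and may depend arbitrarily on the model. □

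Any digital implementation of a supervisory observer, an adaptive observer or a particle filter has this form. After time $T$, one observer (3) is run from zero with $p=\hat p$. By Assumption 2, its asymptotic state error is at most $L|\hat p-p^\star|$.

In the present setting, the lower and upper comparison functions for the monitoring signal in [2] can be taken proportional to $\alpha(|p-p^\star|)$ and $|p-p^\star|^2$. Apart from a transient term, the guarantee of [2, Theorem 1] at resolution $d$ then has the form

$$|\hat p-p^\star|\le\alpha^{-1}(C_*d^2)\tag{4}$$

for a constant $C_*$. We seek the least time in which (4) can be achieved with $B$ bits.

## IV. Supervisory observer with the replay sampling policy

In this section and the next, $d$ is small and $\Lambda=\Lambda_d$.

### A. Architecture

Choose an integer $J$ and set

$$N=2^{nJ},\qquad r=d\sqrt N\,\Lambda^{-3/2},\qquad\text{subject to }\ \Lambda^3\le N\le d^{-2}.\tag{5}$$

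Then $J\le\Lambda$ and $d\le r\le1$. The bank will have $N$ observers at spacing at most $r$. Recorded data will be used to recover the finer resolution $d$.

Divide $\Theta$ into $\lceil2^{-J}/r\rceil^n$ equal cubes, called *boxes*. The policy spends one *stage* on each box. Halving a box $J$ times in every direction gives $N$ cells of side at most $r$. Let $G$ be the set of their lowest corners.

For $q\in G$, let $q_j\in G$ be the lowest corner of the cube that contains the cell of $q$ after $j$ halvings. Thus $q_J=q$, the point $q_0$ is common to all $q$, and

$$|q_j-q_{j-1}|\le2^{J-j}r.\tag{6}$$

At the start of a stage, the observers $\hat x_q$, $q\in G$, are initialised at zero. They run for time $T_w=\lceil L\ln(L/d)\rceil$, and then for a *test window* of length one. We shift time so that this window is $[0,1]$.

Draw independent instants $s_k$, uniform on $[k/N,(k+1)/N)$, for $0\le k<N$. The *defect* of a solution $z$ of (3) with parameter $p$ is

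$$E_z(k)=z(s_k)-z(0)-\frac1N\sum_{i<k}\hat f\big(z(s_i),p,u(s_i),y(s_i)\big).\tag{7}$$

We write $E_q$ for the defect of $\hat x_q$. For $1\le j\le J$, let $\ell_j=4^{j-J}N$, which is an integer because $n\ge2$.

### B. The replay sampling policy

Each stage consists of four steps.

**i.** Record $\hat x_q(0)$ for all $q$, and $u(s_k)$, $y(s_k)$, $E_{q_0}(k)$ for all $k$. For $1\le j\le J$, record the $2^{nj}$ differences $(E_{q_j}-E_{q_{j-1}})(k)$ only when $k$ is a multiple of $\ell_j$.

**ii.** Mark $q$ as *discarded* if $|\hat y_q-y|>3L^2r$ at some multiple of $d$ in $[0,1)$. Its observer keeps running until the stage ends.

**iii.** At the end of the window, call $(q,p,\xi)$ a *candidate* if $q$ is not discarded, $p\in\Theta\cap d\mathbb Z^n$, $\xi\in[-2L,2L]^{n_x}\cap d\mathbb Z^{n_x}$, and

$$|p-q|\le2r,\qquad|\xi-\hat x_q(0)|\le(L+3)r.$$

**iv.** For each candidate in turn, use the record to compute, for $0\le k<N$,

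$$\check E_q(k)=E_{q_0}(k)+\sum_{j=1}^J(E_{q_j}-E_{q_{j-1}})\big(\ell_j\lfloor k/\ell_j\rfloor\big),$$

$$\check z_k=\xi+\frac1N\sum_{i<k}\hat f\big(\check z_i,p,u(s_i),y(s_i)\big)+\check E_q(k).\tag{8}$$

Accept the candidate if $|h(\check z_k,p)-y(s_k)|\le2C_0d$ for all $k$. The constant $C_0$ is fixed in Section V-B.

After the last stage, $\hat p$ is the parameter of the first accepted candidate, or $0$ if there is none.

### C. Memory and termination time

We say that an estimate holds *with high probability* if, for any prescribed constant $A$, it fails with probability at most $d^A$ once its constants are enlarged. We use at most $d^{-C}$ such estimates over all stages, with this $C$ independent of $A$. Fix $A$ so that they all hold together with probability at least $1-d$.

**Lemma 1.** Under Assumptions 1 and 2, the policy can be implemented with $CN\Lambda^2$ bits so that, with high probability, all quantities recorded in step i or tested in step ii are within $d^2$ of their exact values. Its termination time satisfies

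$$T\le C\Lambda\big(1+\Lambda^{3n/2}d^{-n}N^{-1-n/2}\big).\tag{9}$$

*Proof.* A stage lasts at most $C\Lambda$, and there are at most $2^n\max\{1,N^{-1}r^{-n}\}$ stages. This gives (9).

The assumptions give $|\hat x_q|\le3L$ and $|\dot{\hat x}_q|\le C$. Integrate the bank by Euler's method with step $\epsilon$ and rounding error $C\epsilon^2$ per step. In step $i$, read $(u,y)$ at an independent uniformly distributed instant $t_i$.

The exact solution obeys the same recursion with an additional term $X_i+O(\epsilon^2)$, where

$$X_i=\int_{\text{step }i}\dot{\hat x}_q\,dt-\epsilon\,\dot{\hat x}_q(t_i).$$

The $X_i$ are independent, centred and bounded by $C\epsilon$, and a stage has at most $C\Lambda/\epsilon$ steps. By (1), their partial sums are at most $C\Lambda\sqrt\epsilon$ with high probability. The discrete Gronwall inequality bounds the integration error by

$$C\Lambda\sqrt\epsilon\,e^{L(T_w+1)}\le d^{-C}\sqrt\epsilon.$$

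For $\epsilon$ a suitable fixed power of $d$, this is at most $d^3$. Words of $C\Lambda$ bits then give the stated accuracy.

The bank, the running sums in (7), the samples and the marks occupy $CN$ words. Level $j$ of the record holds $2^{nj}4^{J-j}\le N$ vectors. The total is $CN(J+1)$ words, hence $CN\Lambda^2$ bits. ∎

## V. Convergence guarantees and their optimality

### A. Main results

**Theorem 1.** Given $L$ and the dimensions, with $n\ge2$, there is $C_*$ with the following property. For $d\le1/C_*$ and $B\ge C_*\Lambda_d^5$, the replay policy can be implemented with memory $B$ and termination time

$$T\le C_*\Lambda_d+C_*\Lambda_d^{4n}\,d^{-n}B^{-1-n/2},\tag{10}$$

so that (4) holds with probability at least $1-d$ along each trajectory satisfying Assumptions 1–3. The policy does not use $\alpha$. □

**Theorem 2.** For $n\ge2$ there is $L_0$ such that, for every $L\ge L_0$, some $c_*\in(0,1)$ has the following property. Let $0<\gamma\le1/2$, let $B\ge1$ and $1\le n_u\le n$ be integers, and put

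$$S_j=\gamma^{-j}B^{-1-j/2}\Lambda_\gamma^{-6j}.$$

If $c_*S_{n_u}\ge1$, there are a $C^\infty$ plant with $n_x=n_y=3$ and $n_u$ inputs, observers (3), and a set $\mathcal U$ of piecewise constant inputs such that:

1. Assumptions 1–3 hold with $\alpha(s)=\gamma^2s^2$, for all $p^\star\in\Theta$, $|x(0)|\le1$ and $u\in\mathcal U$.
2. For every estimator with memory $B$ and termination time $T\le c_*S_n$, there are $p^\star\in\Theta$ and $u\in\mathcal U$ such that, with $x(0)=0$,
$$\mathbb P\big(|\hat p-p^\star|>1/4\big)>1/2.\qquad\square$$

The centre of $\Theta$ has error at most $1/2$ without using any data. Theorem 2 thus bounds the time needed merely to halve the initial uncertainty. For $n_u=n$, its hypothesis only says that the time bound is at least one. For $n_u=1$, it says that $B\le(c_*/\gamma)^{2/3}\Lambda_\gamma^{-4}$.

To combine the theorems, fix $n_x=n_y=3$, $n_u=n$ and $L\ge L_0$. Let $T^\star(d,B)$ be the infimum of the times $T$ with the following property: every model admits an estimator with memory $B$ and termination time $T$ that achieves (4), with probability at least $1/2$, along each trajectory satisfying Assumptions 1–3.

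**Corollary 1.** For small $d$ and $B\ge C_*\Lambda_d^5$,

$$c\Lambda_d^{-6n}\le\frac{1+T^\star(d,B)}{1+d^{-n}B^{-1-n/2}}\le C\Lambda_d^{4n}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound take $\gamma=4\sqrt{C_*}\,d$ and $\alpha(s)=\gamma^2s^2$, so that (4) reads $|\hat p-p^\star|\le1/4$. Theorem 2 gives $1+T^\star\ge\max\{1,c_*S_n\}$. ∎

Table I compares the policies. The saving of the replay policy is in memory and observation time only, since step iv is still an exhaustive computation.

| Policy | Memory | Termination time |
|---|---|---|
| Static grid [1] | $d^{-n}$ | $1$ |
| DIRECT [2] | at least $d^{-n}$ | $d^{-n}$ |
| Grid swept in batches | $B$ | $1+d^{-n}B^{-1}$ |
| Replay, optimal by Corollary 1 | $B$ | $1+d^{-n}B^{-1-n/2}$ |

*Table I. Orders of magnitude for fixed $n$, without logarithmic factors.*

### B. Proof of Theorem 1

Two lemmas show that the replay (8) reproduces observers that were never run.

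**Lemma 2.** Let $\phi:[0,1]\to\mathbb R^{n_x}$ be measurable, non-random and bounded by $a$. Put $\mathcal E(k)=\int_0^{s_k}\phi-N^{-1}\sum_{i<k}\phi(s_i)$. With high probability, for all $0\le k'\le k<N$,

$$|\mathcal E(k)-\mathcal E(k')|\le\frac{Ca\sqrt{\Lambda(k-k')}}N,\qquad|\mathcal E(k)|\le Ca\sqrt{\Lambda/N}.$$

*Proof.* The variables $\int_{i/N}^{(i+1)/N}\phi-\phi(s_i)/N$ are independent, centred and bounded by $2a/N$. Their sum over $i<k$ differs from $\mathcal E(k)$ by at most $a/N$. Apply (1) to each coordinate and each of the at most $d^{-4}$ pairs $k'<k$. ∎

For a candidate $(q,p,\xi)$, let $z$ be the solution of (3) with parameter $p$ and $z(0)=\xi$. Let $e_z=h(z,p)-y$ be its output error.

**Lemma 3.** Under Assumptions 1 and 2, with high probability every candidate satisfies

$$\sup_{[0,1]}|e_z|\le Cr,\qquad\max_k\big|h(\check z_k,p)-y(s_k)-e_z(s_k)\big|\le Cd,\tag{11}$$

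where $C$ does not depend on $C_0$.

*Proof.* Gronwall's inequality gives $|z-\hat x_q|\le Cr$ on $[0,1]$. The signal $\hat y_q-y$ is $C$-Lipschitz in time and $q$ was not discarded, so $|\hat y_q-y|\le Cr$ on $[0,1]$. The first bound follows.

Apply Lemma 2 to $\phi=\dot{\hat x}_{q_j}-\dot{\hat x}_{q_{j-1}}$. Then $\mathcal E=E_{q_j}-E_{q_{j-1}}$, and (6) allows $a=L^22^{J-j}r$. Replacing $k$ by $\ell_j\lfloor k/\ell_j\rfloor$ therefore changes $\mathcal E$ by at most

$$C2^{J-j}r\,\frac{\sqrt{\Lambda\ell_j}}N=Cr\sqrt{\Lambda/N}=Cd/\Lambda.$$

Summing over the $J\le\Lambda$ levels gives $|\check E_q-E_q|\le Cd$. The errors from Lemma 1 add only $(J+1)d^2$.

Next apply Lemma 2 to $\phi=\dot z-\dot{\hat x}_q$, with $a=\sup|\phi|$. We do this for all $q\in G$ and all $p,\xi$ in the two finite lattices of step iii, so that the family of functions is not random. For candidates $a\le Cr$, and hence $|E_z-E_q|\le Cd$.

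Subtracting (7) from (8) now yields

$$|\check z_k-z(s_k)|\le Cd+\frac LN\sum_{i<k}|\check z_i-z(s_i)|.$$

Thus $|\check z_k-z(s_k)|\le Ce^Ld$, which gives the second bound. ∎

*Choice of $N$.* We may assume $B\le d^{-2}$, since at $B=\lfloor d^{-2}\rfloor$ the right side of (10) is already $O(\Lambda)$. Take the largest $N=2^{nJ}$ for which the memory bound in Lemma 1 is at most $B$. Then $cB\Lambda^{-2}\le N\le B$, so (5) holds when $C_*$ is large. Substituting in (9) gives (10), because $3+5n/2\le4n$.

*Some candidate is accepted.* Consider a box containing $p^\star$, and choose $q\in G$ with $|q-p^\star|\le r$. On the test window, Assumption 2 gives $|\hat x_{p^\star}-x|\le d$. Hence $|\hat y_q-y|\le2L^2r$, and $q$ is not discarded.

Choose lattice points $p$ and $\xi$ within $d$ of $p^\star$ and of the plant state at the start of the window. Then $|p-q|\le2r$ and $|\xi-\hat x_q(0)|\le(L+2)r$, so $(q,p,\xi)$ is a candidate. Comparing $z$ with $\hat x_{p^\star}$ by Gronwall's inequality gives $|e_z|\le Cd$ on $[0,1]$. Fix $C_0$ larger than this constant and the one in (11). The candidate is then accepted.

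*Every accepted candidate is accurate.* For each lattice pair $(p,\xi)$, the set

$$F_z=\{t\in[0,1]:|e_z(t)|>3C_0d\}$$

is not random. If it has measure $\lambda$, all the instants $s_k$ miss it with probability at most $e^{-N\lambda}$. So, with high probability, every $F_z$ missed by all $s_k$ has measure at most $C\Lambda/N$.

By (11), this applies to every accepted candidate, and

$$\int_0^1|e_z|^2\le9C_0^2d^2+Cr^2\Lambda/N\le Cd^2.$$

Since $|\xi|\le2L$, Assumption 3 gives $\alpha(|p-p^\star|)\le Cd^2$. This is (4). ∎

## VI. A worst-case example: proof of Theorem 2

The plant below works in cycles. In each cycle, the input specifies a random hash function of the parameter, and the output shows one bit, the hash of $p^\star$. Logarithmically many cycles separate all points of a grid, which leads to PE. However, the hash function is slightly too large to store, and an estimator learns no more from a cycle than it would by testing about $B$ grid points. Computing the hash costs only a factor of about $\sqrt B$ in signal amplitude, so the grid can have about $(\gamma\sqrt B)^{-n}$ points.

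### A. Constants and hash functions

Let $\Lambda=\Lambda_\gamma$ and $n_g=2n(n+1)$. Let $I$ be the least integer with

$$I\ge12n\Lambda+n_g,\qquad2^I\ge100\,\gamma^{-3n}(5L/\gamma)^6.\tag{12}$$

Then $I\le C\Lambda$. For a constant $c_1\le1/2$, set

$$M=\lfloor c_1\gamma^{-1}B^{-1/2}\Lambda^{-5}\rfloor,\quad\delta=1/M,\quad\Gamma=\{0,\delta,\dots,1\}^n,\quad K=(M+1)^n.$$

Let $Q$ be the power of two in $[32B,64B)$, and put

$$D=\lceil\log_22K\rceil,\quad\tau=\frac1{10I},\quad\omega=\frac{\delta\tau}{D\sqrt Q},\quad\eta=\frac{\omega\tau^{3/2}}{1000L^2}.$$

We have $K\le\gamma^{-n}$, $D\le2n\Lambda$ and $\eta\tau^{3/2}\ge c\gamma/c_1$, with $c$ independent of $c_1$. Fix $c_1$ small enough that

$$\eta\tau^{3/2}\ge12\gamma,\qquad\gamma\le\eta\le\delta/4,\qquad3\tau D\le1/20.\tag{13}$$

For $1\le j\le n$ we have $(M+1)^j\ge c_1^nS_jB\Lambda$. Also $S_j=B^{-1}(\gamma^{-1}B^{-1/2}\Lambda^{-6})^j$, so the hypothesis gives $S_n\ge S_{n_u}\ge1/c_*$. A sufficiently small $c_*$ therefore ensures

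$$M\ge9,\qquad(M+1)^{n_u}\ge2DQ+n_g,\qquad R:=\lceil2Ic_*S_n\rceil\le\frac K{20000B}.\tag{14}$$

The next lemma combines Siegel's construction [13] with a Walsh expansion.

**Lemma 4.** There are functions $A_l:\Gamma\to\{-1,1\}$, $1\le l\le DQ$, and a random vector $\sigma\in\mathbb R^{DQ}$ with finitely many values, such that:

1. $\|\sigma\|_1\le D\sqrt Q$;
2. $\Sigma_\sigma(p):=\sum_l\sigma_lA_l(p)$ lies in $\{0,\dots,D\}$ for all $p\in\Gamma$;
3. the signs $b_\sigma(p)=(-1)^{\Sigma_\sigma(p)}$, $p\in\Gamma$, are uniform and $2B$-wise independent.

*Proof.* Choose maps $\pi_1,\dots,\pi_D:\Gamma\to\{1,\dots,Q\}$ independently and uniformly at random. Fix an ordered set $V\subset\Gamma$ of size $k$, with $2\le k\le2B$.

If $\pi_j$ takes no value exactly once on $V$, then at least $k/2$ elements repeat an earlier value. Each repetition has conditional probability at most $k/Q\le1/16$. The event therefore has probability at most $2^k16^{-k/2}=2^{-k}$, and it occurs for all $j$ with probability at most $(2K)^{-k}$.

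Since $\sum_{k\ge2}K^k(2K)^{-k}<1$, we can fix the maps so that, on every nonempty $V$ of size at most $2B$, some $\pi_j$ takes some value exactly once.

Now draw independent uniform tables $a^1,\dots,a^D\in\{0,1\}^Q$, and let $\Sigma(p)=\sum_ja^j_{\pi_j(p)}$. For each such $V$, some table entry occurs exactly once in $\sum_{p\in V}\Sigma(p)$. The product of the signs over $V$ thus has mean zero, which proves independence and uniformity.

Finally, let $H$ be a $Q\times Q$ Hadamard matrix and write $a^j=H\sigma^j$. Then $\|\sigma^j\|_2\le1$, so $\|\sigma^j\|_1\le\sqrt Q$. Take $\sigma=(\sigma^1,\dots,\sigma^D)$ and $A_{(j,k)}(p)=H_{\pi_j(p),k}$. ∎

We call $\sigma$ a *seed*.

### B. The plant and its inputs

Fix three smooth functions:

- $\psi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$, with $\psi(0)=1$. For a vector $w$, write $\psi_\delta(w)=\prod_i\psi(w_i/\delta)$.
- $\chi:\mathbb R\to[-1,1]$, with $\chi(-1)=-1$, $\chi(-1/2)=1$ and $\chi=0$ on $[-1/4,\infty)$.
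- $W:\mathbb R\to\mathbb C$, with $|W|=1$, $|W'|\le10$, $W(s+1)=-W(s)$ and $W=1$ on $[-1/4,1/4]$.

Let $v_j(p)=\delta(e^{2\pi\mathrm ip_j/\delta}-1)$. Let $g(p)\in\mathbb R^{n_g}$ list the real and imaginary parts of all $v_j(p)$ and $p_kv_j(p)$. Then $g$ vanishes on $\Gamma$, and $|g|\le2\delta$ on $\Theta$.

By (14), we can choose distinct points $u_l^+,u_l^-$ ($l\le DQ$) and $w_j$ ($j\le n_g$) in $\{0,\delta,\dots,1\}^{n_u}$. Define

$$\Phi(p,u)=\delta\sum_{z\in\Gamma}\sum_lA_l(z)\,\psi_\delta(p-z)\big[\psi_\delta(u-u_l^+)-\psi_\delta(u-u_l^-)\big],$$

$$\Psi(p,u)=\sum_jg_j(p)\,\psi_\delta(u-w_j).$$

With $u_1$ the first component of $u$, the plant is

$$\begin{aligned}\dot x_1&=-x_1+\Phi(p^\star,u),\\ \dot x_2&=-x_2+\chi(u_1),\\ \dot x_3&=-x_3+\Psi(p^\star,u),\\ y&=(\operatorname{Re}y_c,\operatorname{Im}y_c,x_3),\qquad y_c=\omega\tanh(x_2)\,W(x_1/\omega).\end{aligned}\tag{15}$$

The observer (3) is a copy of (15) with parameter $p$.

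In each of $\Phi$ and $\Psi$, the terms have disjoint supports and gradients bounded in terms of $n$ alone. The output map also has bounded gradient. All forcing terms are bounded by one, so every cube $[-a,a]^3$ with $a\ge1$ is invariant. Hence Assumptions 1 and 2 hold for $|x(0)|\le1$ and all $L\ge L_0$, where $L_0$ depends only on $n$.

A *cycle* with seed $\sigma$ is the following input on $[0,5\tau)$. Inputs specified only through $u_1$ have their other components zero. At all times not mentioned, $u_1=-1/4$, which makes every forcing term vanish.

1. **Write, in $[0,\tau)$.** For each $l$ with $\sigma_l\neq0$, apply $u_l^{\operatorname{sign}\sigma_l}$ on an interval over which $\int e^t\,dt=\omega|\sigma_l|/\delta$. These intervals can be chosen disjoint, because $\omega\|\sigma\|_1/\delta\le\tau$.
2. **Open, on $[\tau,2\tau)$.** Apply $u_1=-1/2$.
3. **Close, in $[2\tau,3\tau)$.** Apply $u_1=-1$ on an interval over which $\int e^t\,dt=e^{2\tau}-e^\tau$.
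4. **Erase, in $[3\tau,4\tau)$.** Proceed as in the write phase, with $-\sigma$ in place of $\sigma$.
5. **Probe, on $[4\tau,5\tau)$.** Apply one of the points $w_j$.

For a parameter $p\in\Gamma$, variation of constants gives

$$x_1(t)=e^{-t}\big(x_1(0)+\omega\Sigma_\sigma(p)\big),\qquad\tau\le t\le3\tau.\tag{16}$$

The forced response of $x_2$ vanishes outside $[\tau,3\tau]$, and that of $x_1$ vanishes from time $4\tau$ on. By (13),

$$|e^{-t}\Sigma_\sigma(p)-\Sigma_\sigma(p)|\le1/20,\qquad\tau\le t\le3\tau.\tag{17}$$

Consequently, if $p\in\Gamma$ and the state starts at zero, it returns to zero at the end of the cycle, and throughout the cycle

$$y(t)=\big(b_\sigma(p)\,\omega\tanh x_2(t),\,0,\,0\big).\tag{18}$$

Since $x_2$ does not depend on $p$, the output depends on $p$ only through $b_\sigma(p)$.

### C. Persistency of excitation

A *block* consists of $I$ consecutive cycles, in which the probes run cyclically through $w_1,\dots,w_{n_g}$. It lasts for time $1/2$. Call a block *good* if

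$$\|y-y'\|_{[0,1/2]}\ge\gamma|p-p'|\tag{19}$$

for any two solutions of (15) with parameters $p,p'\in\Theta$ and initial states in $[-2L,2L]^3$.

**Lemma 5.** A block with independent seeds is good with probability at least $1-1/(100K)$.

*Proof. Parameters near distinct grid points.* First fix distinct $p,p'\in\Gamma$ and initial states $\xi,\xi'$. Put

$$Y(t)=\omega\tanh(x_2(t))\,W(e^{-t}\xi_1/\omega),$$

and define $Y'$ likewise. Neither signal depends on the seeds.

Let $O$ be the opening phase of a cycle that starts at time $t_0$ and has seed $\sigma$. By (16), (17) and the properties of $W$, on $O$ we have

$$|y_c-b_\sigma(p)Y|\le|Y|/2,\qquad|y_c'-b_\sigma(p')Y'|\le|Y'|/2.$$

The sign $b_\sigma(p)b_\sigma(p')$ is uniform. With probability at least $1/2$, its product with $\operatorname{Re}\int_OY\overline{Y'}$ is therefore nonpositive. In that case

$$\|y_c-y_c'\|_O\ge\big(\|Y\|_O^2+\|Y'\|_O^2\big)^{1/2}-\tfrac12\big(\|Y\|_O+\|Y'\|_O\big)\ge\tfrac14\|Y\|_O.$$

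On $O$, the function $e^{t-t_0}x_2(t)$ has derivative at least one. Its modulus is thus at least $\tau/4$ on half of $O$, and there $|\tanh x_2|\ge\tau/8$. This gives $\|Y\|_O\ge\omega\tau^{3/2}/12$. Passing from the complex modulus to the $\infty$-norm,

$$\|y-y'\|_{[0,1/2]}\ge\omega\tau^{3/2}/68.\tag{20}$$

The seeds are independent, so (20) fails with probability at most $2^{-I}$.

Take a union bound over $p,p'$ and over a $\gamma$-net of at most $(5L/\gamma)^6$ pairs $(\xi,\xi')$. By (12), inequality (20) holds for all of them with probability at least $1-1/(100K)$.

Moving both parameters and both initial states by at most $\eta$ changes $y-y'$ by at most $4L^2\eta=\omega\tau^{3/2}/250$. Hence $\|y-y'\|_{[0,1/2]}\ge\omega\tau^{3/2}/100\ge\gamma$ for all initial states in the cube, whenever $p,p'$ are within $\eta$ of distinct grid points. As $|p-p'|\le1$, this proves (19) for such pairs.

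*All other parameters.* We claim that the remaining pairs satisfy

$$\Delta:=|g(p)-g(p')|\ge\eta|p-p'|.\tag{21}$$

If both are within $\eta$ of the same grid point, then $|p-p'|\le\delta/2$. So $|v_j(p)-v_j(p')|\ge4|p_j-p_j'|$ for all $j$, and (21) follows.

Otherwise one of them, say $p$, is farther than $\eta$ from $\Gamma$, so $|v_j(p)|\ge4\eta$ for some $j$. The identity

$$v_j(p)(p_k-p_k')=\big[p_kv_j(p)-p_k'v_j(p')\big]-p_k'\big[v_j(p)-v_j(p')\big]$$

then gives $4\eta|p-p'|\le2\sqrt2\,\Delta$. This proves (21).

Choose a component of $g$ that attains $\Delta$, and place the time origin at the start of a probe of this component. For some real $a$,

$$x_3-x_3'=\begin{cases}ae^{-t},&-\tau\le t\le0,\\ ae^{-t}\pm\Delta(1-e^{-t}),&0\le t\le\tau.\end{cases}$$

If $|a|\ge\Delta\tau/8$, the modulus is at least $\Delta\tau/8$ on $[-\tau,0]$. If not, it is at least $\Delta\tau/8$ on $[\tau/2,\tau]$. In both cases the norm of $y-y'$ over the block is at least $\Delta\tau^{3/2}/12$. Now (13) and (21) give (19). ∎

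Let $\mathcal U$ be the set of infinite concatenations of good blocks. Every interval of length one contains a whole block, and $[-2L,2L]^3$ is invariant. Thus (19) gives Assumption 3 with $\alpha(s)=\gamma^2s^2$. This proves part 1 of Theorem 2.

### D. What an estimator can retain

The following moment argument is standard.

**Lemma 6.** Let $b\in\{-1,1\}^K$ have uniform, $2B$-wise independent entries. If the random variable $\zeta$ takes at most $2^B$ values, then $\beta=\mathbb E[b\mid\zeta]$ satisfies $\mathbb E\|\beta\|_2^2\le2B$.

*Proof.* For a Euclidean unit vector $e$, the moment $\mathbb E\langle e,b\rangle^{2B}$ is the same as for independent signs. It is at most the Gaussian moment $(2B-1)!!\le B^B$.

For each value $a$ of $\zeta$, choose a unit vector $e_a$ with $\langle e_a,\beta\rangle=\|\beta\|_2$ on $\{\zeta=a\}$. Jensen's inequality gives

$$\big(\mathbb E\|\beta\|_2^2\big)^B\le\mathbb E\|\beta\|_2^{2B}\le\mathbb E\langle e_\zeta,b\rangle^{2B}\le\sum_a\mathbb E\langle e_a,b\rangle^{2B}\le(2B)^B.\qquad∎$$

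We now prove part 2. Consider an estimator with memory $B$ and $T\le c_*S_n$, and hold its state constant after $T$. A cycle lasts $1/(2I)$, so the estimator terminates within $R$ cycles. Fix its randomness for the moment, and drive the plant from $x(0)=0$ with independent seeds $\sigma^{(1)},\sigma^{(2)},\dots$

If $p^\star=p\in\Gamma$, then by (18) the estimator's states at the ends of the cycles satisfy

$$\zeta_i=F_i\big(\zeta_{i-1},\sigma^{(i)},b_{\sigma^{(i)}}(p)\big),$$

where the maps $F_i$ do not depend on $p$. Let $P_p$ be the law of $(\zeta_1,\dots,\zeta_R)$. Let $P_\circ$ be the law obtained when the last argument of each $F_i$ is replaced by an independent uniform sign $\varepsilon_i$.

Let $\mathcal F_i$ be generated by $\zeta_1,\dots,\zeta_i$, and define

$$\beta_{i,p}=\mathbb E_\circ\big[\varepsilon_ib_{\sigma^{(i)}}(p)\mid\mathcal F_i\big],\qquad\nu_{i,p}=\mathbb E_\circ\big[\beta_{i,p}^2\mid\mathcal F_{i-1}\big].$$

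The pair $(\sigma,b_\sigma(p))$ has density $1+\varepsilon b_\sigma(p)$ with respect to the law of $(\sigma,\varepsilon)$. Applying this in each cycle gives

$$\frac{dP_p}{dP_\circ}=\prod_{i=1}^R(1+\beta_{i,p}),\qquad\mathbb E_\circ[\beta_{i,p}\mid\mathcal F_{i-1}]=0.\tag{22}$$

Given $\mathcal F_{i-1}$, the signs $\varepsilon_ib_{\sigma^{(i)}}(p)$, $p\in\Gamma$, are uniform and $2B$-wise independent. Lemma 6 therefore gives $\sum_p\nu_{i,p}\le2B$. With $V_p=\sum_{i\le R}\nu_{i,p}$, Markov's inequality and (14) yield

$$\frac1K\sum_{p\in\Gamma}P_\circ(V_p>0.01)\le\frac{200BR}K\le0.01.\tag{23}$$

Let $\theta_{i,p}$ be the indicator of $\sum_{j\le i}\nu_{j,p}\le0.01$, which is $\mathcal F_{i-1}$-measurable. Set $Z_p=\prod_{i\le R}(1+\theta_{i,p}\beta_{i,p})$. By (22), $\mathbb E_\circ Z_p=1$, and the products

$$\prod_{j\le i}(1+\theta_{j,p}\beta_{j,p})^2e^{-\theta_{j,p}\nu_{j,p}}$$

form a supermartingale. Since $\sum_i\theta_{i,p}\nu_{i,p}\le0.01$, we obtain $\mathbb E_\circ Z_p^2\le e^{0.01}$, and hence $\mathbb E_\circ|Z_p-1|<0.11$.

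On $\{V_p\le0.01\}$, the variable $Z_p$ equals the likelihood ratio (22). Every event $F\in\mathcal F_R$ thus satisfies

$$P_p(F)\ge P_\circ(F)-P_\circ(V_p>0.01)-0.11.\tag{24}$$

As $M\ge9$ and $n\ge2$, a ball of radius $1/4$ contains at most a fraction $0.55^2<0.31$ of $\Gamma$. Apply (24) to $F=\{|\hat p-p|>1/4\}$, average over $p$, and use (23):

$$\frac1K\sum_{p\in\Gamma}P_p\big(|\hat p-p|>1/4\big)\ge0.69-0.01-0.11=0.57.$$

This remains true after averaging over the estimator's randomness.

The first $R$ cycles meet at most $K$ blocks. By Lemma 5, all of them are good with probability at least $0.99$. Hence some $p\in\Gamma$ and some choice of good blocks make the estimator fail with probability at least $0.56$. Continuing the input with good blocks gives an element of $\mathcal U$. This completes the proof of Theorem 2. ∎

**Remark 2.** The plant (15) also satisfies Assumptions 1 and 2 of [2], with the squared Euclidean norm as Lyapunov function. For $u\in\mathcal U$, it satisfies the PE inequality of [2] from any bounded set of initial states, because such a set enters $[-2L,2L]^3$ in bounded time. The inputs switch only $O(B\Lambda^2)$ times per unit time. □

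**Remark 3.** The memory bound was used only at the ends of cycles. Theorem 2 therefore also applies to continuous-state and hybrid estimators whose state is rounded to $B$ bits at those instants. □

## VII. Conclusions and future work

Under Assumptions 1–3, with $n\ge2$ and at least polylogarithmic memory, randomised estimators can meet the guarantee (4) in worst-case time $1+d^{-n}B^{-1-n/2}$ and no faster, up to logarithmic factors. With polylogarithmic memory, neither knowledge of the model nor unlimited arithmetic improves the exponent in the termination time of [2]. With more memory, recording and replaying data does much better than sweeping a grid with a larger bank. About $d^{-2n/(n+2)}$ bits give polylogarithmic time, and this exponent is below two for every $n$.

We have not determined the optimal trade-off for $n=1$, for deterministic estimators, or for plants with few inputs beyond the range of $B$ allowed in Theorem 2. The plant (15) has uniformly bounded first derivatives but large higher ones, so uniform bounds on higher derivatives may permit faster estimators.
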